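# A 0.654-Approximation Algorithm for the Generalized Assignment Problem with Fixed Profits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Generalized Assignment Problem with fixed profits* (Fixed-Profit GAP), n items are to be packed into m bins of given capacities so as to maximize the total profit. The size of an item may depend on the bin, but its profit may not. Beniaminy, Nutov and Yuster gave a (1−1/e)-approximation algorithm, where 1−1/e ≈ 0.632. The best previous ratio, due to Feige and Vondrák, exceeds this by a minute constant.

Our main result is a 0.654-approximation for Fixed-Profit GAP. A randomized version attains this ratio in expectation with O(N + m log m) arithmetic operations, where N is the input length. A deterministic version runs in polynomial time. The result covers Multiple Knapsack with Assignment Restrictions. It does not cover bin-dependent profits.

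## 1 Introduction

Many scheduling, loading and storage problems ask for a profitable assignment of jobs to resources of limited capacity. Often the value of a job is the same wherever it is placed, while the capacity it consumes is not. Such problems are NP-hard, so we look for approximate solutions.

**Definition 1.1** An algorithm has *approximation ratio* ρ if it always returns a feasible solution, and the value of this solution (its expected value, if the algorithm is randomized) is at least ρ times the optimum.

Section 2 defines the problems, reviews earlier work and describes our contribution. Section 3 presents a fast subroutine for a concave relaxation. Section 4 proves the main result, and Section 5 lists open problems.

## 2 Problems Considered in this Paper

### 2.1 The Generalized Assignment Problem (GAP)

**Fixed-Profit GAP:**
*Instance:* A set J of m bins with capacities c(j), and a set I of n items. Item i has profit p(i), and size ℓ(i,j) in bin j. All these numbers are non-negative.
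*Objective:* Assign disjoint sets of items to the bins, within their capacities, with maximum total profit.

In general GAP the profit may also depend on the bin. We write opt for the optimal profit. The input lists the pairs (i,j) with ℓ(i,j) ≤ c(j), and N denotes n+m plus the number of these pairs. In the bound O(N + m log m), arithmetic operations and evaluations of exp have unit cost.

### 2.2 Multi-Knapsack with Assignment Restrictions (MKAR)

MKAR [5] is the special case in which each item has a single size and each bin accepts only a given subset of the items.

### 2.3 Previous work

Chekuri and Khanna [3] derived a 1/2-approximation for GAP from the rounding of Shmoys and Tardos [15]. Beniaminy [1] and Nutov, Beniaminy and Yuster [14] obtained 1−1/e for Fixed-Profit GAP by rounding the configuration LP independently in each bin. Fleischer, Goemans, Mirrokni and Sviridenko [10] obtained the same ratio for general GAP.

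Feige and Vondrák [8] improved the ratio to 1−1/e+δ₀ for an absolute constant δ₀; the bound quoted in [12] is δ₀ ≥ 10⁻¹²⁰. To our knowledge no better ratio has been published, even for fixed profits or for MKAR. Their algorithm uses the ellipsoid method. Recently, Ganz Rozenman, Kulik, Schwartz and Singh [12] achieved (1−ε)(1−1/e) for GAP in time Õ((n/ε+1/ε²)m).

On the negative side, MKAR is APX-hard [1]. General GAP is NP-hard to approximate beyond 10/11 [2], and beyond 129/145 under the Unique Games Conjecture [16].

### 2.4 This work: New results for Fixed-Profit GAP and MKAR

We obtain the ratio 0.654 for both problems, in nearly linear time when randomization is allowed.

The algorithm rounds twice. The first rounding places some items in several bins. Each extra copy is removed and leaves a *hole*, and the second rounding fills the holes with items not yet chosen. Three observations drive the analysis.

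1. At the optimum of a concave relaxation, item weights behave like sizes. Hence a hole can hold a proportional share of the smaller items of another configuration.
2. A duplicate is always kept in the bin of lowest value. The configuration that causes a hole is then too light to contain many of the candidates for filling it. This uses the assumption of fixed profits.
3. The remaining losses are bounded by a multiple of the sum of squares of the fractional assignment. Independent rounding gains a multiple of the same sum over 1−1/e, and this pays for the losses.

Several ingredients come from earlier work. Reusing space freed by conflicts is an idea of [8], and solving a residual instance after randomized rounding appears in [4]. The objective Σ p(i)(1−e^{−z_i}) is used in [6, 7]. Section 3 is a variant of the Frank–Wolfe method [11]. The proof of Proposition 4.3 is modeled on Finner's inequality [9].

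## 3 A Fast Algorithm for a Concave Relaxation

A *configuration* of bin j is a set of items that fits in it. A *fractional assignment* y gives each bin j a probability distribution y_j over its configurations. Let x_{ij} be the probability that the configuration of j contains i, and let z_i = Σ_j x_{ij} be the *load* of i. Loads may exceed 1.

Sampling the bins independently and deleting duplicates packs item i with probability 1−∏_j(1−x_{ij}) ≥ 1−e^{−z_i}. Hence every fractional assignment satisfies

$$\sum_i p(i)\min(z_i,1)\le 2\,\mathrm{opt}. \tag{1}$$

We use two non-increasing functions,

$$V_1(z)=0.45\max(0,\,1.75-z),\qquad V_2(z)=e^{-z}.$$

Throughout, δ ∈ (0,1/2) is a small constant. The constants hidden in error terms such as O(δ)opt are absolute. Those hidden in running times depend on δ.

**Lemma 3.1** *Let V ∈ {V₁,V₂}. In O(N) time one can compute a fractional assignment y, with O(1) configurations per bin, and numbers u_j, such that the weights w_i = p(i)V(z_i+δ) satisfy:*

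*(a) w(S) ≤ u_j for every configuration S of bin j;*

*(b) Σ_j u_j ≤ Σ_i w_i z_i + O(δ)opt.*

**Proof:** Start with empty configurations; unused probability always stays on the empty set. Perform K = ⌈δ⁻²⌉ rounds of the following three steps.

1. For each bin j in turn, give item i the value v_i = p(i)V(z_i+δ), using the current loads. Find a configuration S whose value is at least 1−δ times the maximum. Add δ to its probability, and set u_j = v(S)/(1−δ).
2. Record y, u, w and Δ = Σ_j u_j − Σ_i w_i z_i.
3. Multiply the probability of each non-empty configuration by 1−δ.

Return the record with the smallest Δ. For fixed δ, the knapsack problems in step 1 are solved in linear time [13], so the total time is O(N). Loads only grow during step 1, so every record satisfies (a).

For (b), let Φ = Σ_i p(i)∫₀^{z_i} V. By (1), 0 ≤ Φ ≤ 2 opt. Step 1 raises Φ by at least δ(1−δ)Σ_j u_j. Step 3 lowers it by at most δΣ_i p(i)z_iV((1−δ)z_i).

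Both functions satisfy zV(z) = O(min(z,1)) and

$$z\big(V((1-\delta)z)-V(z+\delta)\big)=O(\delta)\min(z,1).$$

By (1), therefore, Σ_i w_i z_i = O(opt), and a round raises Φ by at least δ((1−δ)Δ − O(δ)opt). Summing over the K rounds shows that some record has Δ = O(δ)opt. □

Let ROUND be the procedure that applies Lemma 3.1 with V₂, samples the bins independently, and deletes duplicates.

**Corollary 3.2** *For every fractional assignment with loads z′_i, the expected profit of ROUND is at least Σ_i p(i)(1−e^{−z′_i}) − O(δ)opt.*

**Proof:** By concavity, 1−e^{−z′_i} ≤ 1−e^{−z_i} + e^{−z_i}(z′_i−z_i). Moreover,

$$\sum_i p(i)e^{-z_i}(z'_i-z_i)=e^{\delta}\sum_i w_i(z'_i-z_i)\le e^\delta\Big(\sum_j u_j-\sum_i w_iz_i\Big)=O(\delta)\,\mathrm{opt}.\qquad\square$$

## 4 A 0.654-Approximation Algorithm for Fixed-Profit GAP

**Theorem 4.1** *Fixed-Profit GAP admits a randomized 0.654-approximation algorithm that uses O(N + m log m) arithmetic operations. It also admits a deterministic polynomial-time 0.654-approximation algorithm.*

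The randomized algorithm is as follows.

1. Apply Lemma 3.1 with V₁. Number the bins so that u₁ ≤ u₂ ≤ … ≤ u_m.
2. Sample S_j from y_j, independently for all j. Pack each sampled item in the first bin whose set contains it.
3. Let U be the set of items that were not sampled. Apply ROUND to U and the remaining capacities.

Feasibility and the running time are immediate. From now on x, z, w and u refer to step 1, and ε = √δ. An item g is a *hole* of bin j if g ∈ S_j and g ∈ S_k for some k < j. After step 2, the free capacity of a bin is at least the total size of its holes.

By Corollary 3.2, it suffices to exhibit a good fractional assignment for the instance of step 3. The randomized algorithm does not need to compute it.

### 4.1 Filling the holes

Order the items that fit in bin j by their size in j, breaking ties by index. Write i ≺ g if i precedes g; the bin will be clear from the context.

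**Lemma 4.2** *For every configuration T of bin j, one can find in polynomial time sets T⁻ ⊆ T ⊆ T⁺ such that:*

*(i) w(T∖T⁻) + w(T⁺∖T) ≤ 2(u_j − w(T))/ε.*

*(ii) For every item g ∉ T⁺ of positive weight that fits in j, the set {i ∈ T⁻ : i ≺ g} can be split into at most 2u_j/((1−ε)w_g) parts, each of size at most ℓ(g,j).*

**Proof:** Start with T⁻ = T⁺ = T. For each g as in (ii), split {i ∈ T⁻ : i ≺ g} by First Fit with capacity ℓ(g,j). Any two parts then have total size greater than ℓ(g,j). If for some g two parts have total weight less than (1−ε)w_g, delete both parts from T⁻, add g to T⁺, and repeat.

The set T⁻ ∪ (T⁺∖T) remains a configuration, and each step raises its weight by more than εw_g. By Lemma 3.1(a), w(T⁺∖T) ≤ (u_j−w(T))/ε. The deleted weight is no larger, which gives (i).

At termination, suppose that g has k ≥ 2 parts. Averaging over the pairs of parts gives k(1−ε)w_g/2 ≤ w(T) ≤ u_j. If k ≤ 1, then (ii) follows from w_g ≤ u_j. □

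Define

$$h(t)=1-e^{-\min(t,\,0.8)},\qquad t_{ij}=\sum_{k<j}x_{ik},\qquad \kappa_{gij}=\min\{h(t_{gj}),h(t_{ij})\},$$

$$q_{gij}=\Pr[g,i\in S_j],\qquad r_{gij}=\sum_{k<j}q_{gik}.$$

Given S₁,…,S_m, each hole g of bin j with w_g > 0 independently selects items as follows.

1. It draws a fresh T from y_j. If g ∈ T⁺, it selects nothing.
2. Otherwise it picks at most one of the parts in Lemma 4.2(ii), each with probability (1−ε)w_g/(2u_j).
3. It selects each item i of that part with probability κ_{gij}/(1−e^{−t_{gj}}), which is at most 1.

The selected items of U fit in the free capacity of j. So this process defines a fractional assignment for the instance of step 3. Let z′_i be its loads, and put

$$P_i=1-\mathbb E\big[\mathbf 1(i\in U)\,e^{-z'_i}\big].$$

The residual instance has optimum at most opt. By Corollary 3.2,

$$\mathbb E[\text{profit}]\ \ge\ \sum_i p(i)P_i-O(\delta)\,\mathrm{opt}. \tag{7}$$

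A hole g of bin j selects an item i ≺ g with probability

$$b_{gij}=(1-\varepsilon)\frac{w_g}{2u_j}\cdot\frac{\kappa_{gij}}{1-e^{-t_{gj}}}\cdot\Pr[i\in T^-,\ g\notin T^+]\ \le\ \frac{x_{ij}w_g}{2u_j}. \tag{8}$$

We set b_{gij} = 0 unless i ≺ g, w_g > 0 and t_{gj} > 0. Terms with u_j = 0 or t_{gj} = 0 are omitted from all sums below. A bin with u_j = 0 can hold only items of weight 0.

### 4.2 The probability that an item is packed

Define

$$\psi_i=(1-\varepsilon)\sum_j\frac1{2u_j}\sum_{g\succ i}w_g\,\kappa_{gij}\Big(1-\frac{r_{gij}}{t_{gj}}\Big)(x_{gj}-q_{gij})\Pr[i\in T^-,\ g\notin T^+],$$

where T is drawn from y_j. Since Σ_g w_g x_{gj} ≤ u_j and h is non-decreasing,

$$0\le\psi_i\le\frac12\sum_j x_{ij}h(t_{ij})\le\bar\psi(z_i),\qquad\text{where }\ \bar\psi(z)=\frac12\int_0^z h. \tag{9}$$

The next proposition shows that the holes act like an extra load ψ_i, although they may be strongly correlated.

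**Proposition 4.3** *Every item i satisfies P_i ≥ 1 − e^{−ψ_i} ∏_j (1−x_{ij}).*

**Proof:** Fix i and write x_j = x_{ij} and b_{gj} = b_{gij}. We may assume that x_j < 1 for all j, since otherwise P_i = 1. Below, g ranges over the items of positive weight other than i. Put

$$\pi_{gj}=\Pr[g\in S_j,\ i\notin S_j],\qquad \omega_{gj}=w_g/u_j .$$

By the order of the bins, ω_{gj} is non-increasing in j.

Let B_j be the sum of b_{gj} over the holes of j. By (8), B_j ≤ x_j/2. If i ∈ U, then bin j contributes at least 1−e^{−B_j} ≥ (1−x_j/4)B_j to z′_i. Thus 1−P_i ≤ E[Y₁⋯Y_m], where

$$Y_j=\mathbf 1(i\notin S_j)\,e^{-(1-x_j/4)B_j}.$$

*One bin.* Let f_ω(d) = ω(1−e^{−d/ω}). This function is concave in d, non-decreasing in ω, and at least d(1−d/(2ω)). Let d_g ≥ 0 be any numbers. Since Σ_{g∈S_j} ω_{gj} ≤ 1, convexity of exp gives

$$\exp\Big(-\sum_{g\in S_j}d_g\Big)\le 1-\sum_{g\in S_j}f_{\omega_{gj}}(d_g).$$

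Multiplying by **1**(i ∉ S_j) and taking expectations, we get

$$\mathbb E\Big[\mathbf 1(i\notin S_j)\,e^{-\sum_{g\in S_j}d_g}\Big]\le(1-x_j)\exp\Big(-\sum_g\frac{\pi_{gj}\,f_{\omega_{gj}}(d_g)}{1-x_j}\Big). \tag{10}$$

Define b*_{gj} by f_{ω_{gj}}(b*_{gj}) = b_{gj}. We have b_{gj}/ω_{gj} ≤ x_j/2, and −ln(1−v) ≤ v+v² for 0 ≤ v ≤ 1/2. Hence

$$b_{gj}\le b^*_{gj}\le\Big(1+\frac{x_j}2\Big)b_{gj}\le\frac{1-x_j/2}{1-x_j}\,b_{gj}\le\frac{f_{\omega_{gj}}\big((1-x_j/4)b_{gj}\big)}{1-x_j}. \tag{11}$$

*All bins.* For k ≥ j let λ_{gjk} = π_{gk}∏_{j≤l<k}(1−π_{gl}), so that Σ_k λ_{gjk} ≤ 1. Put

$$R_{gj}=\sum_{k\ge j}(\pi_{gk}-\lambda_{gjk})b_{gk},\qquad D_{gj}=\sum_{k\ge j}\lambda_{gjk}b_{gk},\qquad D^*_{gj}=\sum_{k\ge j}\lambda_{gjk}b^*_{gk}.$$

These quantities satisfy

$$R_{gj}=R_{g,j+1}+\pi_{gj}D_{g,j+1},\qquad D^*_{gj}=\pi_{gj}b^*_{gj}+(1-\pi_{gj})D^*_{g,j+1}. \tag{12}$$

We claim that, with X = S₁ ∪ … ∪ S_{j−1},

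$$\mathbb E[Y_j\cdots Y_m\mid S_1,\dots,S_{j-1}]\ \le\ Z_j:=\prod_{k\ge j}(1-x_k)\cdot\exp\Big(-\sum_gR_{gj}-\sum_{g\in X}D^*_{gj}\Big).$$

Since Z_{m+1} = 1, it suffices to show that

$$\mathbb E[Y_jZ_{j+1}\mid S_1,\dots,S_{j-1}]\le Z_j. \tag{13}$$

This is trivial if u_j = 0. Otherwise apply (10) with d_g = (1−x_j/4)b_{gj} for g ∈ X, and d_g = D*_{g,j+1} for g ∉ X. We compare the exponents item by item.

- If g ∈ X, then by (11) its contribution is at least R_{g,j+1} + D*_{g,j+1} + π_{gj}b*_{gj}. By (12) and D* ≥ D, this is at least R_{gj} + D*_{gj}.
- If g ∉ X, its contribution is at least R_{g,j+1} + π_{gj}f_{ω_{gj}}(D*_{g,j+1}). By concavity, and because ω_{gj} ≥ ω_{gk} for k > j,
$$f_{\omega_{gj}}(D^*_{g,j+1})\ge\sum_{k>j}\lambda_{g,j+1,k}\,f_{\omega_{gk}}(b^*_{gk})=D_{g,j+1}.$$
So by (12) the contribution is at least R_{gj}.

This proves (13), and hence 1−P_i ≤ Z₁. Finally, Σ_{k<j} π_{gk} = t_{gj} − r_{gij}, so by concavity

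$$1-\prod_{k<j}(1-\pi_{gk})\ge1-e^{-(t_{gj}-r_{gij})}\ge(1-e^{-t_{gj}})\Big(1-\frac{r_{gij}}{t_{gj}}\Big).$$

Together with (8) and π_{gj} = x_{gj} − q_{gij}, this gives Σ_g R_{g1} ≥ ψ_i. □

Let σ_i = Σ_j x_{ij}². If 0 < z_i < 2, then Jensen's inequality gives, for every k ≥ 2,

$$\frac1k\sum_jx_{ij}^k\ge\frac{\sigma_i^{k-1}}{k\,z_i^{k-2}}\ge\frac{(\sigma_i/2)^{k-1}}{k-1}.$$

Summing over k shows that ∏_j(1−x_{ij}) ≤ e^{−z_i}(1−σ_i/2). Therefore

$$P_i\ge1-e^{-z_i-\psi_i}(1-\sigma_i/2)\qquad\text{whenever } z_i<2. \tag{14}$$

### 4.3 The total gain

Define

$$a(t)=\frac12\int_0^{\min(t,0.8)}(1-\tau)e^{-\tau}d\tau,\qquad \beta=\frac14\int_0^{0.8}(1-\tau)^2e^{-\tau}d\tau=\frac{1-1.64e^{-0.8}}4,$$

$$A(z)=\int_0^za(t)\,dt-\beta z,\qquad s(z)=0.452+0.154\max(0,\,z-1.14).$$

The function a equals te^{−t}/2 on [0, 0.8] and is constant afterwards. It is non-decreasing and concave.

**Lemma 4.4** *Σ_i w_iψ_i ≥ Σ_i w_i (A(z_i) − s(z_i)σ_i) − O(ε)opt.*

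**Proof:** Fix a bin j and drop the index j. We have

$$\Pr[i\in T^-,g\notin T^+]\ge x_i-q_{gi}-\Pr[i\in T\setminus T^-]-\Pr[i\in T,\ g\in T^+\setminus T].$$

In Σ_i w_iψ_i, the last two terms cost at most E[w(T∖T⁻) + w(T⁺∖T)]. By Lemma 4.2(i) this is at most 2(u − Σ_i w_i x_i)/ε. By Lemma 3.1(b), the total over all bins is O(δ/ε)opt = O(ε)opt. The factor 1−ε also costs O(ε)opt, since Σ_j u_j = O(opt).

It remains to bound

$$Q=\frac1{2u}\sum_{g\succ i}w_gw_i\kappa_{gi}(x_g-q_{gi})(x_i-q_{gi})\Big(1-\frac{r_{gi}}{t_g}\Big).$$

The product of the last three factors is at least

$$x_gx_i-q_{gi}(x_g+x_i)-x_gx_i\,r_{gi}/t_g .$$

The expression x_gx_i − q_{gi}(x_g+x_i) is symmetric in g and i, and is non-positive for g = i. Hence Q ≥ Q₁ − Q₂ − Q₃, where Q₁ and Q₂ sum over all ordered pairs:

$$Q_1=\frac1{4u}\sum_{g,i}w_gw_i\kappa_{gi}x_gx_i,\qquad Q_2=\frac1{2u}\sum_{g,i}w_gw_i\kappa_{gi}q_{gi}x_i,\qquad Q_3=\frac1{2u}\sum_{g\succ i}w_gw_ix_gx_i\frac{\kappa_{gi}r_{gi}}{t_g}.$$

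*The main term.* Let M(τ) = Σ_{i: t_i>τ} w_i x_i. Using M² ≥ 2u(1−τ)M − u²(1−τ)², we get

$$Q_1=\frac1{4u}\int_0^{0.8}e^{-\tau}M(\tau)^2d\tau\ \ge\ \sum_iw_ix_i\,a(t_i)-\beta u .$$

By concavity, x_i a(t_i) ≥ ∫_{t_i}^{t_i+x_i} a − x_i²a′(t_i)/2, where a′ is the right derivative.

*Overlap within the bin.* We have Σ_g w_g q_{gi} = E[w(S_j)**1**(i ∈ S_j)] ≤ u x_i. Hence

$$Q_2\le\frac12\sum_iw_ix_i^2\,h(t_i).$$

*Overlap with earlier bins.* Let η = h(0.8)/√0.8 < 0.6157. The function h(t)/√t is largest at t = 0.8, so h(t) ≤ η√t for all t. Also h(t) ≤ η. Applying these bounds at min(t_g,t_i) gives, for t_g, t_i > 0,

$$\frac{\kappa_{gi}}{t_g}\le\frac{\eta}{\sqrt{\min(t_g,1)\min(t_i,1)}} .$$

Put ξ_i = x_i/√min(t_i,1) if t_i > 0, and ξ_i = 0 otherwise. For k < j we have w(S_k) ≤ u_k ≤ u. By the Cauchy–Schwarz inequality,

$$Q_3\le\frac{\eta}{4u}\sum_{k<j}\mathbb E\Big[\Big(\sum_{i\in S_k}w_i\xi_i\Big)^2\Big]\le\frac\eta4\sum_iw_i\xi_i^2t_i\le\frac\eta4\sum_iw_ix_i^2\max(1,t_i).$$

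Combining the three bounds,

$$Q\ge\sum_iw_i\Big[\int_{t_i}^{t_i+x_i}a\ -\ x_i^2\Big(\frac{a'(t_i)}2+\frac{h(t_i)}2+\frac\eta4\max(1,t_i)\Big)\Big]-\beta u .$$

For t_i < 0.8, the coefficient of x_i² equals 1/2 − (1+t_i)e^{−t_i}/4 + η/4, which is less than 0.452. For t_i ≥ 0.8 it is at most 0.2754 + 0.154 max(1,t_i). In both cases it is at most s(z_i), because t_i ≤ z_i.

Now sum over the bins. The intervals [t_{ij}, t_{ij}+x_{ij}] partition [0,z_i], and Lemma 3.1(b) bounds Σ_j u_j. The lemma follows. □

### 4.4 The approximation ratio

**Lemma 4.5** *Let 0 ≤ z ≤ 1.75, 0 ≤ ψ ≤ ψ̄(z), σ ≥ 0 and χ ∈ {0,1}, and write V = V₁(z). Then*

$$1-e^{-z-\psi}(1-\sigma/2)+V\big(A(z)-s(z)\sigma-\psi\big)\ \ge\ 0.6541\,\chi+1.14\,V(z-\chi).$$

**Proof:** We use e^{−0.8} = 0.449328…, which gives β = 0.065775…. For z ≤ 0.8 we have ψ̄(z) ≤ 1/8. For z ≥ 0.8 we have

$$\bar\psi(z)\le L(z):=0.1798+0.2754(z-1).$$

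Since A is convex, A(1) = 0.065775… and A′(1) = 0.11395…, we also have A(z) ≥ 0.0657 + 0.114(z−1) on [0, 1.75]. Put d = 1.75−z, so that V = 0.45d.

*Step 1: we may take σ = 0.* We must show that e^{−z−ψ}/2 ≥ Vs(z). For z ≤ 1.14 the right side is 0.2034d.

- If z ≤ 0.8, the tangent bound e^{−z} ≥ e^{−0.75}d gives e^{−z−ψ}/2 ≥ e^{−0.875}d/2 ≥ 0.208d.
- If 0.8 ≤ z ≤ 1.14, write z+L(z) = 2.13635 − 1.2754d and use e^v ≥ ev. This gives e^{−z−L(z)}/2 ≥ 0.6377e^{−1.13635}d ≥ 0.204d.
- If z > 1.14, the logarithmic derivative of Vs is at most −1/0.61 + 0.154/0.452 < −1.29, while that of e^{−z−L(z)} is −1.2754. So the inequality at z = 1.14 persists.

*Step 2: χ = 0.* We have a(t) − h(t)/2 ≥ −min(t,0.8)²/4 ≥ −t/5. Thus A(z) − ψ ≥ −0.0658z − z²/10. Also 1−e^{−z−ψ} ≥ z − z²/2. It therefore suffices to show that

$$1-z/2\ge V\,(1.2058+z/10).$$

This holds because 1.2058V ≤ 0.95 − z/2 and Vz/10 ≤ 0.035.

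*Step 3: χ = 1.* It suffices to show that F(z,ψ) ≥ 0.6541, where

$$F(z,\psi)=1-e^{-z-\psi}+V\big(0.0657-1.026(z-1)-\psi\big).$$

Suppose first that z ≥ 0.8. Since F is concave in ψ, we need only check F₀(z) = F(z,0) and F₁(z) = F(z,L(z)). Direct differentiation gives:

| | value at z = 1 | absolute value of derivative at z = 1 | second derivative on [0.8, 1.75] |
|---|---|---|---|
| F₀ | > 0.65429 | < 0.008 | 0.9234 − e^{−z} > 0.47 |
| F₁ | > 0.65415 | < 0.005 | 1.17126 − 1.2754² e^{−z−L(z)} > 0.5 |

By Taylor's theorem, F₀ > 0.65429 − 0.008²/0.94 > 0.6542 and F₁ > 0.65415 − 0.005² > 0.6541.

Now let z ≤ 0.8. The derivative F₀′(z) = e^{−z} − 0.37584 + 0.9234(z−1) is convex, and it is negative at 0 and at 0.8. So F₀(z) ≥ F₀(0.8) > 0.666. Since ψ ≤ 1/8 and e^{−z} ≥ e^{−0.75}d,

$$F(z,\psi)\ge F_0(z)+\psi\Big(\tfrac{15}{16}e^{-z}-V\Big)\ge F_0(z)-0.008\,d\,\psi>0.66.\qquad\square$$

Fix an optimal assignment. Let χ_i = 1 if it packs item i, and χ_i = 0 otherwise. We claim that for every item,

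$$p(i)P_i\ \ge\ 0.6541\,p(i)\chi_i+1.14\,w_i(z_i-\chi_i)+w_i\big(\psi_i-A(z_i)+s(z_i)\sigma_i\big)-O(\delta)\,p(i)\big(\min(z_i,1)+\chi_i\big).$$

If z_i+δ ≥ 1.75, then w_i = 0 and P_i ≥ 1−e^{−1.25} > 0.71, so the claim holds. Otherwise apply (9), (14) and Lemma 4.5. The inequality of that lemma is affine in V, with a coefficient that is O(min(z_i,1)+χ_i) in absolute value. Replacing V₁(z_i) by V₁(z_i+δ) therefore produces only the stated error term.

Now sum over the items. By Lemma 3.1,

$$\sum_iw_i\chi_i\le\sum_ju_j\le\sum_iw_iz_i+O(\delta)\,\mathrm{opt},$$

so the second terms sum to at least −O(δ)opt. The third terms sum to at least −O(ε)opt by Lemma 4.4. The error terms sum to O(δ)opt by (1). With (7), we conclude that

$$\mathbb E[\text{profit}]\ge\big(0.6541-O(\sqrt\delta)\big)\,\mathrm{opt}.$$

For a sufficiently small absolute constant δ this is at least 0.65405 opt. This proves the first statement of Theorem 4.1.

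### 4.5 Derandomization

Write Y_{ij} and Z_{ij} for the quantities Y_j and Z_j in the proof of Proposition 4.3. Items with x_{ij} = 1 for some j are always packed in step 2, so we leave them out of the sum

$$\Psi_j=\sum_ip(i)\,Y_{i1}\cdots Y_{i,j-1}\,Z_{ij}.$$

This sum depends only on S₁,…,S_{j−1}. By Lemma 4.2, it can be evaluated in polynomial time. By (13), some configuration S_j in the support of y_j gives Ψ_{j+1} ≤ Ψ_j. We choose such a configuration for j = 1,…,m. The resulting sets satisfy

$$\sum_{i\in U}p(i)e^{-z'_i}\le\Psi_{m+1}\le\Psi_1\le\sum_ip(i)\,e^{-\psi_i}\prod_j(1-x_{ij}).$$

This is the bound that Proposition 4.3 supplied in expectation, so the rest of the analysis is unchanged.

The expected profit of ROUND is Σ_i p(i)(1−∏_j(1−x_{ij})), where x now denotes its own fractional assignment. It is derandomized by conditional expectations, as in [1, 14]. Computing all quantities to polynomially many bits adds an error smaller than the slack of 0.00005 opt. This completes the proof of Theorem 4.1. □

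Since MKAR is a special case of Fixed-Profit GAP, we also obtain the following.

**Corollary 4.6** *MKAR admits a randomized 0.654-approximation algorithm that uses O(N + m log m) arithmetic operations, and a deterministic polynomial-time algorithm with the same ratio.*

## 5 Conclusions

We have shown that two rounds of randomized rounding give a 0.654-approximation for Fixed-Profit GAP, provided that duplicates are resolved in favor of the bins of lowest value. The constant hidden in the running time is very large, and we have not tried to reduce it.

One open problem is to obtain the same ratio for bin-dependent profits. There, the bin of lowest value need not be the one in which a duplicate earns the most, and our analysis does not apply.

Another is to reach 2/3. Our analysis fills each hole separately, and only with smaller items, whereas the algorithm may merge holes. We do not know how much this freedom is worth.
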